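\documentclass[fleqn,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rmk}[thm]{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\tO}{\tilde{O}}

\title{A subtraction-free formula of nearly linear cost for the traces that bound the minimal singular value of an upper bidiagonal matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{Abstract}

Let $B$ be an $N\times N$ upper bidiagonal matrix with positive diagonal and superdiagonal entries. The traces $\Tr((B^\top B)^{-p})$, $p=1,\dots,M$, yield lower bounds of its minimal singular value. The known subtraction-free formulae for them cost $O(M^2N)$ operations. We give two faster ones for $M,N\ge2$. The first is an explicit recurrence of cost $O(MN\log\min(M,N))$. The second gives all $M$ traces exactly with $(N+M)\log^{O(1)}(N+M)$ additions, multiplications and divisions of positive quantities, provided that positive real constants depending only on $N$ and $M$ are supplied. This count is optimal up to the logarithmic factor, whose exponent is large.

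\section{Introduction}

Iterative methods for the singular values of a bidiagonal matrix are accelerated by shifts, and a safe shift is obtained from a lower bound of the minimal singular value \cite{FP94,vM97}. Let $B$ be an $N\times N$ upper bidiagonal matrix with positive diagonal and superdiagonal entries, and put
\[
J_p(B)=\Tr((B^\top B)^{-p}),\qquad \theta_p(B)=J_p(B)^{-1/(2p)},\qquad p=1,2,\dots .
\]
Kimura, Yamashita and Nakamura \cite{KYN11} showed that $\theta_p(B)$ increases to $\sigma_{\min}(B)$. Bounds built from $J_1$ and $J_2$ together are studied in \cite{vM97,Y17}.

Several formulae for $J_1,\dots,J_M$ are known. The one in \cite{KYN11} costs $O(MN)$ operations, but it subtracts. Yamashita, Kimura and Nakamura \cite{YKN12} found a subtraction-free one, that is, one which only adds, multiplies and divides positive quantities. Yamashita, Kimura and Yamamoto \cite{YKY14} obtained another by differentiating the pivots of $B^\top B-\lambda I$, and Yamashita \cite{Y14} unified the two and removed the binomial coefficients. These three formulae contain a convolution for every row of $B$ and cost $O(M^2N)$ operations. We know of no better subtraction-free bound in the literature. With subtraction, nearly linear cost is reached by applying the fast Fourier transform (FFT) to the characteristic polynomial, but that method rests on cancellation.

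In this paper we show that nearly linear cost is possible without subtraction. For $M,N\ge2$, with the entries of $B$ as input, we prove the following.
\begin{itemize}
\item An explicit subtraction-free recurrence (type I) gives $J_1,\dots,J_M$ in $O(MN\log\min(M,N))$ operations (Theorem \ref{thmI}).
\item A subtraction-free formula (type II) gives them in $(N+M)\log^{O(1)}(N+M)$ operations (Theorem \ref{thmII}). This is the main result. The formula is exact for all positive inputs and has no branching. It uses real constants depending on $N$ and $M$, whose preparation is not counted.
\item Every formula needs $(N+M)/2$ operations. A subtraction-free formula that divides only by monomials, as those in \cite{YKN12,YKY14,Y14} do, needs $M(N-1)$ additions (Theorem \ref{thmLow}).
\end{itemize}
Type II is a result on complexity. We do not claim that it is fast in practice, and we do not analyse rounding errors.

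We borrow several ideas. Subtraction-free complexity is studied by Fomin, Grigoriev and Koshevoy \cite{FGK16}. Elimination without subtraction is due to \cite{GTH85,AXY02}. Writing a matrix function as a sum of low-rank updates over a tree follows \cite{BKS,CKM}. Hrube\v{s} \cite{H20} simulates signed computations monotonically by adding a large positive offset. We also use offsets, and much of our work consists in shrinking and finally removing them. Other classical tools are credited where they appear.

Section \ref{secDer} derives the two formulae. Section \ref{secCost} compares their costs with lower bounds. Section \ref{secImp} gives an implementation of the basic recurrence of type I, and Section \ref{secConc} concludes.

\section{Derivation of the formulae for the traces}\label{secDer}

Let $N,M\ge2$. The inputs are the diagonal entries $b_1,\dots,b_N>0$ and the superdiagonal entries $c_1,\dots,c_{N-1}>0$ of $B$. A \emph{subtraction-free formula} is a fixed sequence of operations $+,\times,\div$. Each operand is an input, an earlier result, or a positive real constant depending only on $N$ and $M$. The \emph{cost} is the number of operations. A quantity is \emph{available} once the formula has produced it. For convenience the zero function also counts as available; it never occurs as a divisor and can be removed. We write $\one$ for the vector of ones, $\e_i$ for the unit vectors, and $H[S]$ for a principal submatrix.

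Let $\tilde B$ be $B$ with the signs of the $c_i$ reversed, and let $A=\tilde B^\top\tilde B$. Then $A$ is similar to $B^\top B$, so $J_p=\Tr A^{-p}$. Call a symmetric tridiagonal matrix $H$ with off-diagonal entries $-\beta_i<0$ \emph{presented} if the $\beta_i$ and positive vectors $v,w$ with $Hv=w$ are available. Such an $H$ is a nonsingular M-matrix, so it is positive definite and $H^{-1}\ge0$ entrywise. The matrix $A$ is presented at cost $O(N)$ by $\beta_i=b_ic_i$, $w=\one$ and $v=\tilde B^{-1}\tilde B^{-\top}\one$.

If $H$ is presented, so are $\tau H$ and $H+\tau I$ for available $\tau>0$. So is $H[S]$ for an interval $S$, since the two boundary terms are added to $w$. If $H$ has order $n$ and $\beta_n=0$, its pivots $d_i$ are given by \cite{GTH85,AXY02}
\begin{equation}\label{gth}
\hat w_1=w_1,\qquad d_i=\frac{\hat w_i+\beta_iv_{i+1}}{v_i},\qquad \hat w_{i+1}=w_{i+1}+\frac{\beta_i\hat w_i}{d_i}.
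\end{equation}
Hence $\det H$, and $H^{-1}x$ for available $x$, become available at cost $O(n)$.

We fix a binary tree of intervals with root $\{1,\dots,N\}$. A node $S$ has a middle point $s=s(S)$. Its children are the nonempty ones among the two halves $S_-,S_+$ of $S'=S\setminus\{s\}$. There are $|S|$ nodes inside $S$, and $\sum_S|S|=O(N\log N)$. Vectors and matrices indexed by a subset are extended by zeros. For presented $H$ put
\[
G_S=H[S]^{-1},\quad G_{S'}=G_{S_-}+G_{S_+},\quad y=G_S\e_s,\quad g_S=\frac{y}{\one^\top y},\quad \kappa_S=\frac{(\one^\top y)^2}{y_s}.
\]
Block inversion gives $G_S-G_{S'}=yy^\top/y_s$. Therefore, with $R$ running over nodes,
\begin{equation}\label{tree}
G_S=G_{S'}+\kappa_Sg_Sg_S^\top=\sum_{R\subseteq S}\kappa_Rg_Rg_R^\top .
\end{equation}

\subsection{Derivation - type I}

\begin{lem}\label{lemRec}
Let $H$ be presented and of order $N$. For each node $S$ let
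\[
u_S^{(1)}=x_S^{(1)}=g_S,\qquad u_S^{(p)}=G_Su_S^{(p-1)},\qquad x_S^{(p)}=G_{S'}x_S^{(p-1)}+u_S^{(p)}.
\]
Then $\Tr H^{-p}=\sum_S\kappa_S\,g_S^\top x_S^{(p)}$. These traces for $p\le M$ become available at cost $O(MN\log 2N)$.
\end{lem}

\begin{proof}
We have $x_S^{(p)}=\sum_{j=0}^{p-1}G_{S'}^jG_S^{p-1-j}g_S$, and (\ref{tree}) gives
\[
G_S^p-G_{S'}^p=\kappa_S\sum_{j=0}^{p-1}G_S^{p-1-j}g_Sg_S^\top G_{S'}^j .
\]
Hence $\Tr G_S^p-\Tr G_{S_-}^p-\Tr G_{S_+}^p=\kappa_Sg_S^\top x_S^{(p)}$. The sum over $S$ telescopes. Each node costs $O(M|S|)$.
\end{proof}

For $N>M$ we combine this lemma with a block version of the idea of \cite{YKY14}. Put $n=\lceil N/M\rceil$, $s_k=(k-1)M+1$ for $k\le n$, and $s_{n+1}=N+1$. Let $D_k=\{s_k+1,\dots,s_{k+1}-1\}$ and
\[
E_k(z)=(A[D_k]-zI)^{-1}=\sum_{j\ge0}z^jA[D_k]^{-j-1}.
\]
Let $\xi_k,\eta_k,\zeta_k$ be the upper left, lower right and upper right entries of $E_k$, multiplied by $\beta_{s_k}^2$, $\beta_{s_{k+1}-1}^2$ and $\beta_{s_k}\beta_{s_{k+1}-1}$, respectively. Terms with index $0$ or with an empty block are omitted. After the blocks $D_k$ are eliminated from $A-zI$, a tridiagonal matrix remains, whose pivots are
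\[
\pi_k(z)=A_{s_ks_k}-\Bigl(z+\xi_k(z)+\eta_{k-1}(z)+\frac{\zeta_{k-1}(z)^2}{\pi_{k-1}(z)}\Bigr).
\]
Let $h_k(z)$ be the power series in parentheses with its constant term left out, so that $\pi_k(z)=\pi_k(0)-h_k(z)$. The leading principal minors of $A$ are $b_1^2\cdots b_i^2$, whence
\begin{equation}\label{pi0}
\pi_k(0)=\frac{b_{s_k}^2\cdots b_{s_{k+1}-1}^2}{\det A[D_k]} .
\end{equation}
The logarithmic derivative of $\det(A-zI)=\prod_k\pi_k(z)\det(A[D_k]-zI)$ gives
\begin{equation}\label{blocks}
\sum_{p\ge1}J_pz^{p-1}=\sum_{k=1}^n\Bigl(\Tr E_k(z)+\frac{h_k'(z)}{\pi_k(z)}\Bigr).
\end{equation}
A quotient $x=f/\pi_k$ is found coefficient by coefficient from $\pi_k(0)x=f+h_kx$, without subtraction. Up to order $M$, the series $\xi_k,\eta_k,\zeta_k,h_k$ and $h_k'/\pi_k$ therefore cost $O(M^2)$ for each $k$. By Lemma \ref{lemRec}, $\Tr E_k$ costs $O(M^2\log M)$. Since $n\le2N/M$, we arrive at our first theorem.

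\begin{thm}\label{thmI}
Let $N,M\ge2$. Lemma \ref{lemRec} for $N\le M$, and (\ref{pi0}) and (\ref{blocks}) for $N>M$, form a subtraction-free formula for $J_1(B),\dots,J_M(B)$ of cost $O(MN\log\min(M,N))$.
\end{thm}

\subsection{Derivation - type II}

The plan is as follows. We scale $A$ so that its least eigenvalue is close to $1+2/M$. We then split $\lambda^{-p}$ into a rational function of low degree and a very small remainder. The traces of the remainders are computed exactly by the FFT, with a small offset. The traces of the rational functions are handled as sums of squares, also with a small offset. The contribution of the least eigenvalue finally pays for both offsets.

Let $L=\max(L_0,\lceil\log_2(N+M)\rceil)$, where $L_0$ is a large absolute constant. We write $\tO(n)$ for $nL^{O(1)}$. A constant $K>0$ is \emph{moderate} if $|\log K|\le L^{O(1)}$. In each lemma the exponents in the conclusion depend only on those in the hypothesis.

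\subsubsection{Inequalities and signed quantities}

We write $x\preceq y$ if $x$ and $y-x$ are available. This relation is transitive. Such inequalities may be added, multiplied, and divided by an available positive quantity. If $x,y>0$ are available and $x^d\preceq y^d$, then $x\preceq y$ at cost $O(d)$, because $y-x=(y^d-x^d)/\sum_{i<d}x^iy^{d-1-i}$. For available vectors $x,y$ of length $n$ we obtain, at total cost $O(n)$,
\begin{equation}\label{rules}
x_i\preceq\one^\top x\ \ \text{for all }i,\qquad x^\top y\preceq(\one^\top x)(\one^\top y),\qquad(\one^\top x)^2\preceq n^3\|x\|^2 .
\end{equation}
The first follows from partial sums taken from both ends, and it implies the second. For the third, $3(u^2+v^2)-(u+v)^2=2(u^3+v^3)/(u+v)$ shows $(u+v)^2\preceq3(u^2+v^2)$. Repeated halving gives the factor $3^{\lceil\log_2n\rceil}\le n^3$.

A quantity $x$ of either sign is \emph{held with bound $K$}, where $K$ is a constant, if $K+x$ and $K-x$ are available. This is the case if $x\preceq K$. A bound can always be increased. If $x,y$ are held with bounds $K,K'$ and $\alpha$ is a real constant, then $x+y$, $\alpha x$ and $xy$ are held with bounds $K+K'$, $|\alpha|K$ and $KK'$ at cost $O(1)$. For the product we use
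\[
2(KK'\pm xy)=(K+x)(K'\pm y)+(K-x)(K'\mp y).
\]
\emph{Held} alone means held with a moderate bound. For vectors and matrices these notions are entrywise.

\begin{lem}\label{lemSq}
Let $x$ be held, and let $\eta$ be moderate.
\begin{enumerate}
\item[(i)] The quantity $x^2+\eta$ becomes available at cost $\tO(1)$.
\item[(ii)] If $\eta^2-x^2$ is available, then $x$ can be held with bound $2\eta$ at cost $\tO(1)$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $q_\vartheta(u,v)=u^2-2uv\cos\vartheta+v^2$. Graeffe's root-squaring identity reads
\[
q_\vartheta(u,v)=\frac{q_{2\vartheta}(u^2,v^2)}{u^2+2uv\cos\vartheta+v^2}.
\]
Since $q_{\pi/2}=u^2+v^2$, it computes $q_\vartheta$ for $\vartheta=\pi/2^n$ without subtraction at cost $O(n)$. If $K$ is the bound of $x$, then
\[
q_\vartheta(K+x,K-x)=2(1+\cos\vartheta)\bigl(x^2+K^2\tan^2(\vartheta/2)\bigr).
\]
Some $n=O(\log(2+K^2/\eta))$ makes $K^2\tan^2(\vartheta/2)\le\eta$, and adding a constant proves (i). Part (ii) follows from (i) and
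\[
2\eta(2\eta\pm x)=\bigl((x\pm\eta)^2+2\eta^2\bigr)+(\eta^2-x^2).\qedhere
\]
\end{proof}

We say that $x$ is \emph{certified} at cost $\tO(n)$ if, for any prescribed moderate $\eta$, the quantity $x+\eta$ can be made available at that cost. Squares of held quantities are certified, and so are sums of certified quantities. If $x$ is certified and $\kappa\preceq K$ with $K$ moderate, then $\kappa x$ is certified, since $\kappa x+\eta=\kappa(x+\eta/K)+(\eta/K)(K-\kappa)$.

The next lemma certifies many values of one small quadratic form at little extra cost.

\begin{lem}\label{lemBatch}
Let $\Gamma$ be a held positive semidefinite matrix of order $d\le L^{O(1)}$. Suppose that $u^\top\Gamma u$ can be certified at cost $\tO(n_0)$ for any held $u$. Then, for $n$ vectors $u$ held with a common moderate bound $K$, all values $u^\top\Gamma u$ can be certified at total cost $\tO(n_0+n)$.
\end{lem}

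\begin{proof}
Let $\eta\le1$ be moderate and $\Gamma'=\Gamma+2\eta I$. Let $\ell_1,\dots,\ell_d$ be the Gram--Schmidt vectors of $\e_1,\dots,\e_d$ for the inner product $\Gamma'$. Thus $\ell_j$ has $j$th entry $1$ and later entries $0$. Put $\pi_j=\ell_j^\top\Gamma'\ell_j$. By Cramer's rule, the nonzero entries of $\pi_1\cdots\pi_{j-1}\ell_j$ are minors of $\Gamma'$ up to sign. A minor is held at cost $\tO(1)$, by forming traces of powers and using Newton's identities.

Suppose that $1/\pi_i\preceq1/\eta$ for $i<j$. Then $\ell_j$ is held, with a moderate bound independent of $j$. Hence
\[
\pi_j-\eta=\Bigl(\ell_j^\top\Gamma\ell_j+2\eta\sum_{i<j}(\ell_j)_i^2\Bigr)+\eta
\]
becomes available at cost $\tO(n_0)$, and $1/\pi_j\preceq1/\eta$ follows. After these $d$ steps, each value $u^\top\Gamma'u=\sum_j(\ell_j^\top\Gamma'u)^2/\pi_j$ is certified at cost $\tO(1)$. Finally,
\[
u^\top\Gamma u+(2dK^2+1)\eta=(u^\top\Gamma'u+\eta)+2\eta\sum_i(K+u_i)(K-u_i),
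\]
and $\eta$ can be chosen so that the offset on the left is as small as prescribed.
\end{proof}

\subsubsection{A shift without subtraction}

\begin{lem}\label{lemShift}
Let $K$ be moderate. At cost $\tO(N)$ we obtain an available $\sigma>0$ such that $A-\sigma I$ is presented and $K\preceq\sigma\,\one^\top(A-\sigma I)^{-1}\one$.
\end{lem}

\begin{proof}
Let $\nu=O(L)$ be a power of two with $2^\nu\ge N^3$, and let $d=\nu(\nu+1)/2$. For presented $H$ put
\[
G=H^{-1},\quad u_j=G^j\one,\quad m_j=\one^\top u_j,\quad\alpha=\sum_{j=1}^\nu\frac{m_{j+1}}{m_j},\quad\tau=\frac1{2\alpha},\quad\Phi=m_1\cdots m_\nu .
\]
Since $m_{j+1}=u_1^\top u_j$ and $m_{2j}=\|u_j\|^2$, (\ref{rules}) gives $m_{j+1}\preceq m_1m_j$ and $m_j^2\preceq N^3m_{2j}$. Therefore $m_1^\nu\preceq N^{3\nu}m_\nu\preceq N^{3\nu}m_jm_1^{\nu-j}$ for $j\le\nu$, and
\begin{equation}\label{pot}
\alpha\preceq\nu m_1,\qquad N^{-6d}m_1^d\preceq\Phi\preceq m_1^d .
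\end{equation}

We first present $H-\tau I$. From $m_1\preceq N^3m_2/m_1\preceq N^3\alpha$ we get $m_{\nu+1}\preceq N^3\alpha^{\nu+1}$, hence $\tau^{\nu+1}m_{\nu+1}\preceq1/2$. By (\ref{rules}), the right-hand side of
\[
(H-\tau I)\sum_{j=0}^\nu\tau^ju_{j+1}=\one-\tau^{\nu+1}u_{\nu+1}
\]
is available and positive, as required.

Next we measure the progress. Let primes refer to $H-\tau I$. The identity $G'=G+\tau GG'$ gives $u'_{j+1}=Gu'_j+\tau Gu'_{j+1}$. For $j=0$ it yields $u_1\preceq u_1'$ and then $u_1+\tau u_2\preceq u_1'$. Since $Gu_j'\preceq u'_{j+1}$, induction gives $u_j+\tau u_{j+1}\preceq u'_j$. Consequently $m_j(1+\tau m_{j+1}/m_j)\preceq m_j'$, and multiplying these inequalities gives
\[
\tfrac32\Phi=(1+\tau\alpha)\Phi\preceq\Phi' .
\]

One such step costs $\tO(N)$. Perform $n$ steps starting from $A$, and let $\sigma$ be the sum of the shifts. By (\ref{pot}) and extraction of the $d$th root,
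\[
(3/2)^{n/d}N^{-6}\,m_1(A)\preceq m_1(A-\sigma I).
\]
The first shift and (\ref{pot}) give $1\preceq2\nu\sigma m_1(A)$. It suffices that $(3/2)^{n/d}\ge2\nu N^6K$, which holds for some $n\le L^{O(1)}$.
\end{proof}

We now fix the constants
\[
\varepsilon=\frac1{1000N^4},\quad t=\frac\varepsilon M,\quad\lambda_0=1+\frac2M,\quad a_*=\lambda_0-t,\quad\bar a=\lambda_0-2t .
\]
Note that $1+1/M<a_*<\lambda_0\le2$. Apply Lemma \ref{lemShift} with $K=1/t$ and put
\[
C=(\lambda_0/\sigma)A,\qquad X=C-\lambda_0I .
\]
Then $X$ is presented and $1\preceq2t\,\one^\top X^{-1}\one$. For a constant $a\in[0,a_*]$, the matrix $C-aI=X+(\lambda_0-a)I$ is presented too. We write $G_a$ for its inverse, and $G_{S,a}$, $G_{S',a}$, $g_{S,a}$, $\kappa_{S,a}$ for the quantities in (\ref{tree}).

\begin{lem}\label{lemBound}
For each $a\in[0,a_*]$ we obtain, at cost $\tO(N)$, the inequalities $g_{S,a}\preceq\one$ and $\kappa_{S,a}\preceq N^4/t$ for all $S$. At the same cost, $1\preceq4tN^3\Tr G_{\bar a}$.
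\end{lem}

\begin{proof}
Drop the index $a$. Since $\one^\top g_S=1$, (\ref{rules}) gives $g_S\preceq\one$ and
\begin{equation}\label{sumtr}
\one^\top G\one=\sum_S\kappa_S\preceq N^3\sum_S\kappa_S\|g_S\|^2=N^3\Tr G .
\end{equation}
If $Xv=w$ is the presentation, then $v=Gw+(\lambda_0-a)Gv$, so $tGv\preceq v$. By (\ref{rules}), $\|g_S\|^2\preceq(\sum_i(g_S)_i/v_i)(g_S^\top v)$. Summing with the weights $\kappa_S$ gives $\Tr G\preceq\sum_i(Gv)_i/v_i\preceq N/t$. With (\ref{sumtr}), this bounds every $\kappa_S$.

For $a=\bar a$ we have $X^{-1}=G+2tGX^{-1}$. With $m=\one^\top X^{-1}\one$, this gives
\[
m\preceq(1+2tm)\,\one^\top G\one\preceq4tm\,\one^\top G\one .
\]
Divide by $m$ and use (\ref{sumtr}).
\end{proof}

\subsubsection{Rational functions of low degree}

Let $\gamma_a(\lambda)=1/(\lambda-a)$. A real rational function $f=P/Q$, depending only on $N$ and $M$, is \emph{admissible} if
\[
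Q=\prod_{i=1}^d(\lambda-a_i),\qquad a_i\in[0,a_*],\qquad\deg P\le d\le L^{O(1)},
\]
and $|f|$ has a moderate upper bound on $[3,4]$. Such a function can be written as
\begin{equation}\label{basis}
f=\sum_{j=0}^dx_j\omega_j,\qquad\omega_j=\gamma_{a_1}\cdots\gamma_{a_j},
\end{equation}
where the $|x_j|$ have a moderate upper bound. Indeed, Lagrange interpolation on $[3,4]$ bounds the coefficients of $P$, and the $x_j$ arise from them by $d$ successive divisions by the factors $\lambda-a_i$.

For a node $S$ define the $|S|\times|S|$ matrices
\[
f_S=f(C[S]),\qquad f_{S'}=f(C[S_-])\oplus f(\infty)\oplus f(C[S_+]).
\]
They arise by substituting $G_{S,a}$ and $G_{S',a}$ for $\gamma_a$. By (\ref{tree}), (\ref{basis}) and Lemma \ref{lemBound}, their products with a held vector are held at cost $\tO(|S|)$.

We use the classical fact that a real polynomial which is nonnegative for $x\ge0$ has the form $P_0(x)^2+xP_1(x)^2$. (This form is preserved by products. It holds for the factors $x+q$ with $q\ge0$, and for the nonnegative quadratic factors $x^2+px+q=(x-\sqrt q)^2+(p+2\sqrt q)x$.) Let $f=P/Q$ be admissible and nonnegative on $(a_*,\infty)$. Then $PQ=P_0^2+(\lambda-a_*)P_1^2$ with $\deg P_0\le d$ and $\deg P_1<d$. Hence
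\begin{equation}\label{sos}
f=h_0^2+\gamma_{a_*}h_1^2,\qquad h_0=P_0/Q,\quad h_1=(\lambda-a_*)P_1/Q,
\end{equation}
and $h_0,h_1$ are admissible.

\begin{lem}\label{lemSmall}
Let $f$ be admissible with $|f|\le\eta$ on $(a_*,\infty)$, where $\eta$ is moderate. Let $x$ be a vector on $S$ held with bound $1$. Then $f_Sx$ and $f_{S'}x$ can be held with bound $3N\eta$ at cost $\tO(|S|)$.
\end{lem}

\begin{proof}
Let $n=|S|$ and $y=f_Sx$, which is held. Apply (\ref{sos}) to the admissible function $\eta^2-f^2$. By (\ref{tree}),
\[
\eta^2\|x\|^2-\|y\|^2=\|(h_0)_Sx\|^2+\sum_{R\subseteq S}\kappa_{R,a_*}\bigl(g_{R,a_*}^\top(h_1)_Sx\bigr)^2 .
\]
The right-hand side is certified at cost $\tO(n)$. Take the offset $\eta^2$ and add $\eta^2\sum_i(1+x_i)(1-x_i)$. This makes $(n+1)\eta^2-\|y\|^2$ available. Adding $y_j^2+\eta^2$ for all $j\ne i$ gives $2n\eta^2-y_i^2$, and partial sums do this for all $i$ at cost $\tO(n)$. By Lemma \ref{lemSq}(ii), $y$ is held with bound $2\sqrt{2n}\,\eta\le3N\eta$. For $S'$ the proof is the same, without the term $R=S$.
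\end{proof}

A \emph{tree form} of width $\rho$ and bound $\delta$ of an $N\times N$ matrix $T$ is an expression
\[
T=\sum_SU_SV_S^\top,
\]
where $U_S,V_S$ are $|S|\times\rho$ matrices held with bounds $\delta$ and $1$, respectively. Let $\hat U_S$ consist of the columns of all $U_R$ with $R\supseteq S$, restricted to the rows in $S$. Define $\hat V_S$ likewise. These matrices have $O(\rho L)$ columns.

Suppose that $f=f^{(1)}\cdots f^{(d)}$, where $f^{(j)}=\alpha_j+\alpha_j'\gamma_{a_j}$ and $|\alpha_j|,|\alpha_j'|\le1$. Let $f^{<j}$ and $f^{>j}$ be the products of the factors before and after the $j$th. Expand $f_S-f_{S'}$ by changing one factor at a time, use (\ref{tree}), and sum over the tree. The result is
\begin{equation}\label{form}
f(C)=\sum_S\Bigl[f(\infty)\,\e_s\e_s^\top+\sum_{j=1}^d\alpha_j'\kappa_{S,a_j}\bigl(f^{<j}_Sg_{S,a_j}\bigr)\bigl(f^{>j}_{S'}g_{S,a_j}\bigr)^\top\Bigr].
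\end{equation}
After rescaling the vectors by constants, this is a tree form of width $d+1$. For $d\le L^{O(1)}$ it has a moderate bound and costs $\tO(N)$. In particular this applies to each $\omega_j$.

\begin{lem}\label{lemTr}
Let $f_1,\dots,f_M$ be admissible, with a common denominator $Q$ and a common moderate bound on $[3,4]$, and nonnegative on $(a_*,\infty)$. Then all $\Tr f_p(C)$ can be certified at total cost $\tO(N+M)$.
\end{lem}

\begin{proof}
For a vector $x$ let $T_x=\sum_{j=0}^dx_j\omega_j(C)$. Consider the positive semidefinite quadratic forms
\begin{align*}
&\mathcal Q_0(x)=\Tr T_x^2=\sum_S\|T_x\e_{s(S)}\|^2,\\
&\mathcal Q_1(x)=\Tr(T_xG_{a_*}T_x)=\sum_S\kappa_{S,a_*}\|T_xg_{S,a_*}\|^2 .
\end{align*}
By (\ref{basis}) and (\ref{sos}), $\Tr f_p(C)=\mathcal Q_0(x)+\mathcal Q_1(x')$ for constant vectors $x,x'$ with a moderate bound. We show that, for any held $x$, both $\mathcal Q_i(x)$ can be held and certified at cost $\tO(N)$. The matrices of the two forms are then held by polarization, and Lemma \ref{lemBatch} finishes the proof.

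By (\ref{form}), $T_x$ has a tree form of width $L^{O(1)}$ and moderate bound. Let $g$ be $\e_{s(S)}$ or $g_{S,a_*}$, and let $S=S_0\subset S_1\subset\cdots$ be the path to the root. The entries of $T_xg$ in $S$ are held at cost $\tO(|S|)$. The sum of their squares is held and certified at the same cost.

A node meeting both $S$ and $S_i\setminus S_{i-1}$ contains $S_i$. Hence, on $S_i\setminus S_{i-1}$, the vector $T_xg$ equals $\hat U_{S_i}u$, where $u=\hat V_{S_i}^\top g$ is held at cost $\tO(|S|)$. For a node $R$ with parent $R^+$, let $\Gamma_R=Z^\top Z$, where $Z$ consists of the rows of $\hat U_{R^+}$ in $R^+\setminus R$. The contribution of $S_i\setminus S_{i-1}$ to $\|T_xg\|^2$ is then $u^\top\Gamma_{S_{i-1}}u$.

At cost $\tO(|R^+|)$, the matrix $\Gamma_R$ is held and any one value $u^\top\Gamma_Ru=\|Zu\|^2$ is certified. One value is needed for each of the $|R|$ nodes $S\subseteq R$. By Lemma \ref{lemBatch}, all of them together cost $\tO(|R^+|)$. Summing over $R$ gives $\tO(N)$.
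\end{proof}

\subsubsection{High powers of a small matrix}

\begin{lem}\label{lemPow}
Let $T,\tilde T$ have tree forms of width $\rho\le L^6$ and bound $\delta$. Then the numbers $\Tr(T^{m-1}\tilde T)$, $m=1,\dots,M$, can be held with bounds $(\Theta\delta)^m$ at total cost $\tO(N+M)$, where $\Theta=2^{O(L^3\log L)}$.
\end{lem}

\begin{proof}
Work over the ring $\mathbb R[\iota]/(\iota^2)$, holding both components of each element. The matrix $T+\iota\tilde T$ has a tree form of width $2\rho$, and
\[
\Tr(T+\iota\tilde T)^m=\Tr T^m+\iota\,m\Tr(T^{m-1}\tilde T).
\]
It therefore suffices to treat $\Tr T^m$ for one tree form over this ring.

We compute with power series in $z$, truncated at some order $n\le N+M$. Their coefficients are scalars or matrices of order $O(\rho L)$, and their constant terms are $0$ or $I$. Such a series has \emph{rate} $\theta$ if the coefficient of $z^j$ is held with bound $\theta^j$ for $j\ge1$.

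A sum or product of two series of rate $\theta$ has rate $2^{O(L)}\theta$ and costs $\tO(n)$. To see this for the product, substitute $z/\theta$ for $z$, so that all bounds are $1$, and multiply by the FFT, treating complex numbers as real pairs. There are $O(L)$ linear layers, each of which multiplies the bounds by $O(1)$, and one layer of matrix products. After undoing the substitution, the $j$th bound is $2^{O(L)}\theta^j\le(2^{O(L)}\theta)^j$ for $j\ge1$. The constant term is known in advance.

If $Y(0)=0$, then $(I-Y)^{-1}=\prod_i(I+Y^{2^i})$ needs $O(L)$ successive products. The determinant of $I-Y$ is that of its leading half times that of the Schur complement, and both blocks again have constant term $I$. By recursion it needs $L^{O(1)}$ sums and products, arranged in depth $O(L\log L)$.

For a node $S$ let $T_S=\sum_{R\subseteq S}U_RV_R^\top$ and
\[
\chi_S=\det(I-zT_S),\qquad\Psi_S=z\hat V_S^\top(I-zT_S)^{-1}\hat U_S .
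\]
Both $\chi_S$ and $\chi_S\Psi_S$ are polynomials of degree at most $|S|$. We compute them from the leaves upwards. From the polynomials of the children, expand $\Psi_{S_-}$ and $\Psi_{S_+}$ to order $|S|$, and keep the rows and columns belonging to nodes $R\supseteq S$. Let $\Psi$ be the sum of these two series and $z\hat V_S^\top\e_s\e_s^\top\hat U_S$. Then
\[
\Psi=z\hat V_S^\top(I-zT_{S_-}-zT_{S_+})^{-1}\hat U_S .
\]
Let $E$ be the coordinate projection with $U_SV_S^\top=\hat U_SE\hat V_S^\top$. The determinant lemma and the Woodbury identity give
\[
\chi_S=\chi_{S_-}\chi_{S_+}\det(I-E\Psi),\qquad\Psi_S=\Psi(I-E\Psi)^{-1}.
\]
Computing to order $|S|$ determines $\chi_S$ and $\chi_S\Psi_S$ exactly, at cost $\tO(|S|)$. At the root we expand $-z\chi'/\chi=\sum_{m\ge1}z^m\Tr T^m$ to order $M$; forming $z\chi'$ at most doubles the rate.

The initial series $z\hat V_S^\top\e_s\e_s^\top\hat U_S$ have rate $2\delta$. The whole computation has depth $O(L^2\log L)$ in sums and products of series. Hence the final rate is $2^{O(L^3\log L)}\delta$.
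\end{proof}

\subsubsection{Splitting the inverse powers}

We expand in the Takenaka--Malmquist system \cite{W} of a Blaschke product whose zeros are placed geometrically, as in Newman's construction \cite{N64}. Let $k=L^4$. Let $a_1,\dots,a_r$ consist of $k$ consecutive copies of the list
\[
\frac{2^j-1}{2^j+1},\qquad j=0,1,\dots,\lceil\log_23M\rceil .
\]
Thus $r=O(L^5)$ and $a_1=0$. Put
\[
W_l(y)=\prod_{j\le l}\frac{y-a_j}{1-a_jy},\qquad\varphi_l(y)=\frac{yW_{l-1}(y)}{1-a_ly},\qquad\psi_l(z)=\frac{(1-a_l^2)W_{l-1}(z)}{1-a_lz},
\]
and $W=W_r$. On the closed unit disc, $|W_l|\le1$ and $|\psi_l|\le2$. For $y=1/\lambda$ we have
\[
\frac{y-a}{1-ay}=-a+(1-a^2)\gamma_a(\lambda),\qquad\frac y{1-ay}=\gamma_a(\lambda).
\]
If $\lambda>a_*$, then $\zeta=(1-y)/(1+y)$ lies in $[1/(3M),1]$. The $j$th factor of a list equals $(1-2^j\zeta)/(1+2^j\zeta)$, and $2^j\zeta\in[1,2]$ for some $j$. So the product over each complete list has modulus at most $1/3$, and $|W(y)|\le3^{-k}$.

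\begin{lem}\label{lemSplit}
For $p\le M$ let $F_p(\lambda)$ be the coefficient of $z^{p-1}$ in $\sum_{l=1}^r\varphi_l(1/\lambda)\psi_l(z)$. Then $|F_p(\lambda)-\lambda^{-p}|\le\varepsilon$ for $\lambda>a_*$. Moreover, the differences
\[
\tau_p=\Tr C^{-p}-\Tr F_p(C),\qquad p=1,\dots,M,
\]
can be held with bound $\varepsilon$ at total cost $\tO(N+M)$.
\end{lem}

\begin{proof}
Telescoping the identity
\[
1-\frac{y-a}{1-ay}\cdot\frac{z-a}{1-az}=\frac{(1-a^2)(1-yz)}{(1-ay)(1-az)}
\]
gives
\begin{equation}\label{kernel}
\sum_{l=1}^r\varphi_l(y)\psi_l(z)=\bigl(1-W(y)W(z)\bigr)\sum_{p\ge1}y^pz^{p-1}.
\end{equation}
The Taylor coefficients of $W$ have modulus at most $1$. Hence $|F_p(\lambda)-\lambda^{-p}|\le M3^{-k}\le\varepsilon$.

Divide (\ref{kernel}) by $1-W(y)W(z)$ and substitute $Y=C^{-1}$ for $y$. Since $W(0)=0$, we find that $\tau_p$ is the coefficient of $z^{p-1}$ in
\begin{equation}\label{tail}
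\sum_{l=1}^r\psi_l(z)\sum_{m=1}^M\mu_{l,m}W(z)^m,\qquad\mu_{l,m}=\Tr\bigl(\varphi_l(Y)W(Y)^m\bigr).
\end{equation}

We first obtain the $\mu_{l,m}$. Apply (\ref{form}) to $T=W(Y)$ and $\tilde T=\varphi_l(Y)W(Y)$. Each is a product of at most $2r$ factors. On $(a_*,\infty)$ these factors have modulus at most $1$, except for one factor $\gamma_{a_l}\le M$. For every $j$, the products $f^{<j}$ and $f^{>j}$ contain $k_1$ and $k_2$ complete lists, where $k_1+k_2\ge k-1$. By Lemma \ref{lemSmall}, the two vectors in (\ref{form}) can be held with bounds $3NM3^{-k_1}$ and $3NM3^{-k_2}$. Also $|f(\infty)|\le M3^{-k}$. With Lemma \ref{lemBound}, we get tree forms of width $2r+1\le L^6$ and bound
\[
\delta=27N^6M^2t^{-1}3^{-k}=2^{O(L)}3^{-k}.
\]
Since $k=L^4$ and $L_0$ is large, $\Theta\delta\le2^{-k}$. By Lemma \ref{lemPow}, all $\mu_{l,m}$ are held with bounds $2^{-km}$ at cost $\tO(N+M)$.

It remains to sum (\ref{tail}). Write $W=P/Q$ with $P=\prod_j(z-a_j)$ and $Q=\prod_j(1-a_jz)$. Cut $\{1,\dots,M\}$ into consecutive groups, where the group starting at $m_0$ has length $n=1+\lfloor m_0/r\rfloor$ and the last one may be shorter. There are $O(rL)$ groups, and $r(n-1)\le m_0$. For fixed $l$, one group contributes
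\[
\bigl(\psi_lW^{m_0}Q^{1-n}\bigr)\cdot\Pi,\qquad\Pi=\sum_{i=0}^{n-1}\mu_{l,m_0+i}P^iQ^{n-1-i}.
\]
Splitting the group into halves of lengths $n_1,n_2$ gives $\Pi=\Pi_1Q^{n_2}+\Pi_2P^{n_1}$. Recursion with the FFT computes $\Pi$ at cost $\tO(M)$. A merge of total length $n'$ multiplies the bounds by $2^{O(L+rn')}$. Hence $\Pi$ is held with bound $2^{O(Lm_0)-km_0}$.

The other factor is a series with constant coefficients. Since $1-a_j\ge1/(6M)$, the coefficients of $Q^{1-n}$, which are nonnegative, sum to at most $(6M)^{m_0}$. The coefficients of $\psi_lW^{m_0}$ have modulus at most $2$. One more FFT product therefore holds the contribution of the group, up to order $M$, with bound $(2^{O(L)-k})^{m_0}$. Summing over $l$ and the groups gives the cost $\tO(M)$ and the bound $2^{O(L)-k}\le\varepsilon$.
\end{proof}

We can now remove the offsets and obtain the main theorem.

\begin{thm}\label{thmII}
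For all $N,M\ge2$ there is a subtraction-free formula, with positive real constants depending only on $N$ and $M$, which computes $J_1(B),\dots,J_M(B)$ exactly from the positive entries $b_i,c_i$ of $B$ at cost
\[
(N+M)\log^{O(1)}(N+M).
\]
The implied constant is absolute.
\end{thm}

\begin{proof}
Consider the admissible functions
\[
f_p=F_p-\frac t{21}\gamma_{\bar a}+2\varepsilon,\qquad p=1,\dots,M,
\]
with common denominator $(\lambda-\bar a)\prod_{l\le r}(\lambda-a_l)$. If $a_*<\lambda\le1+3/M$, then $t\gamma_{\bar a}(\lambda)\le1$ and $\lambda^{-p}\ge\exp(-3)>1/21$. If $\lambda>1+3/M$, then $t\gamma_{\bar a}(\lambda)\le tM=\varepsilon$. As $F_p\ge\lambda^{-p}-\varepsilon$, we have $f_p\ge0$ in both cases. By the definitions of $f_p$ and $\tau_p$,
\[
\Tr C^{-p}=\bigl(\Tr f_p(C)+\varepsilon\bigr)+(\tau_p+\varepsilon)+\Bigl(\frac t{21}\Tr G_{\bar a}-2(N+1)\varepsilon\Bigr).
\]
The first term is available by Lemma \ref{lemTr}, and the second by Lemma \ref{lemSplit}. The third is available by Lemma \ref{lemBound}, because $2(N+1)\varepsilon<1/(84N^3)$. The total cost for all $p$ is $\tO(N+M)$. Finally, $J_p=(\lambda_0/\sigma)^p\Tr C^{-p}$ takes $O(M)$ more operations.
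\end{proof}

\begin{rmk}
Signed numbers occur only in the description of the formula. What is stored for a held quantity $x$ is the pair $K+x$, $K-x$, and no difference is ever evaluated.
\end{rmk}

\section{Computational costs for the traces}\label{secCost}

The formulae in \cite{YKN12,YKY14,Y14} divide only by the numbers $b_i^2$ and by constants. The next theorem shows that no formula of that kind can reach the cost of type II. Its proof is in the spirit of Schnorr \cite{S76}. A \emph{monomial} is a constant times a product of integer powers of the inputs.

\begin{thm}\label{thmLow}
Let $N,M\ge2$. Every formula for $J_1,\dots,J_M$, with or without subtraction, has at least $(N+M)/2$ operations. A subtraction-free one in which every divisor is a monomial has at least $M(N-1)$ additions.
\end{thm}

\begin{proof}
There are $M$ distinct outputs, and $J_1$ depends on all $2N-1$ inputs. So at least $\max(M,2N-2)\ge(N+M)/2$ operations are needed.

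In the second case all results are Laurent polynomials with positive coefficients. Replace each by its part of lowest total degree in $c_1,\dots,c_{N-1}$. Products stay products, and a sum stays a sum or becomes a copy of one operand. The new formula has no more additions, and its outputs are $\sum_ib_i^{-2p}$.

Fix $p$, and let $f$ be a result with at least two terms which is used for the $p$th output. Nothing cancels, so $f$ is a monomial times a positive combination of the $b_i^{-2p}$ with $i$ in some set $\Lambda(f)$. The ratios of the terms of $f$ determine both $p$ and $\Lambda(f)$. A product of two such results cannot be used for this output, because the exponent vectors of the $b_i^{-2p}$ are affinely independent.

Go through the formula in order, keeping the partition of $\{1,\dots,N\}$ generated by the sets $\Lambda(f)$ met so far. Multiplication or division by a monomial leaves it unchanged, and an addition merges at most two classes. It starts with $N$ classes and ends with one. So at least $N-1$ additions produce such results $f$, and these additions are different for different $p$.
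\end{proof}

Table \ref{tab} summarizes the costs.

\begin{table}[h]
\centering
\caption{Number of operations for $J_1,\dots,J_M$}\label{tab}
\begin{tabular}{l|cc}
 & subtraction-free & cost\\ \hline
Ref. \cite{KYN11} & no & $O(MN)$\\
Refs. \cite{YKN12,YKY14,Y14} & yes & $O(M^2N)$\\
type I & yes & $O(MN\log\min(M,N))$\\
type II (constants supplied) & yes & $(N+M)\log^{O(1)}(N+M)$
\end{tabular}
\end{table}

\section{An implementation of the recurrence of type I}\label{secImp}

Algorithm \ref{alg} carries out Lemma \ref{lemRec}. It does not normalize $g_S$, since $\kappa_Sg_Sg_S^\top=yy^\top/y_s$. Each product with $G_S$ or $G_{S'}$ is one forward and one backward substitution. The nodes are independent of each other, and $O(N+M)$ storage suffices. For $N\le M$ the algorithm is applied to $A$. For $N>M$ it is applied to the blocks $A[D_k]$ in (\ref{blocks}).

\begin{algorithm}[h]
\caption{Computation of $\Tr H^{-p}$, $p=1,\dots,M$, for a presented matrix $H$}\label{alg}
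\begin{algorithmic}[1]
\STATE $\mathrm J[p]\gets0$ for $p=1,\dots,M$
\FOR{each node $S$, with middle point $s$}
\STATE factor $H[S]$, $H[S_-]$ and $H[S_+]$ by (\ref{gth})
\STATE $y\gets G_S\e_s$;\quad $u\gets y/y_s$;\quad $x\gets u$
\FOR{$p=1$ \TO $M$}
\STATE $\mathrm J[p]\gets\mathrm J[p]+y^\top x$
\STATE $u\gets G_Su$;\quad $x\gets G_{S'}x+u$
\ENDFOR
\ENDFOR
\RETURN $\mathrm J$
\end{algorithmic}
\end{algorithm}

\section{Concluding Remarks}\label{secConc}

We have lowered the subtraction-free cost of the first $M$ traces from $O(M^2N)$ to $O(MN\log\min(M,N))$ by an explicit recurrence, and to $(N+M)\log^{O(1)}(N+M)$ when constants depending on $N$ and $M$ are supplied. In the latter model, forbidding subtraction thus costs at most a polylogarithmic factor for the traces behind $\theta_1(B),\dots,\theta_M(B)$.

We have not tried to reduce the exponent of the logarithm. It remains open whether a subtraction-free formula of nearly linear cost can be made simple enough for use in singular value computation.

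\end{document}
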